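# Differentiability of the Regularized Gap Function at Local Minimizers: An Exact Criterion for Quasi-Variational Inequalities with Sectionally Regular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quasi-variational inequalities with smooth convex inequality constraints, Harms, Kanzow, and Stein proved, under two regularity assumptions, that the regularized gap function is Gâteaux differentiable at all local minimizers outside two degenerate sets. We determine exactly when such a conclusion holds for a class of constraint mappings that we call sectionally regular. It contains all mappings with closed convex graph. It also contains smooth convex conic and pseudoconvex constraints under a joint constraint qualification that requires no Slater point. For this class we give a condition on the constraints that is necessary and sufficient for local minimality of a point to imply differentiability for every $C^1$ operator. For semialgebraic mappings in the class and almost every translation of their values, it reduces to a rank condition at the point itself. We also treat convex sets described by quasi-convex $C^1$ or by arbitrary $C^{1,1}$ inequalities. There we prove Fréchet differentiability at local minimizers under the joint and the Kuhn-Tucker constraint qualifications and a transversality condition. In the quasi-convex case, Abadie's condition cannot replace that of Kuhn and Tucker.

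**Key Words:** Quasi-variational inequalities, regularized gap function, strict differentiability, weakest constraint qualification, Slater condition, quasi-convex constraints, semialgebraic mappings.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$ and $S:\mathbb R^n\rightrightarrows\mathbb R^n$, the quasi-variational inequality (QVI) asks for a point $x\in S(x)$ with $F(x)^T(y-x)\ge0$ for all $y\in S(x)$. We write
$$X:=\{x\mid x\in S(x)\},\qquad M:=\{x\mid S(x)\ne\emptyset\},\qquad \Gamma:=\{(x,y)\mid y\in S(x)\}.$$
The following assumption is in force in all sections.

**Assumption 1.1** *(a) $F$ is continuously differentiable.*

*(b) $\Gamma$ is closed, and every set $S(x)$ is convex.*

For $\alpha>0$, the regularized gap function is
$$g_\alpha(x):=-\inf_{y\in S(x)}\varphi_\alpha(x,y),\qquad \varphi_\alpha(x,y):=F(x)^T(y-x)+\frac\alpha2\|y-x\|^2 .$$
For $x\in M$ the infimum is attained at a unique point $y_\alpha(x)$. This function goes back to Auchmuty [1] and Fukushima [8] for variational inequalities, and to Dietrich [5] and Taji [20] for QVIs. It is nonnegative on $X$, and its zeros in $X$ are the solutions of the QVI [20]. Hence one would like to minimize $g_\alpha$ on $X$, and the question arises whether it is differentiable at the local minimizers.

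The closest earlier work is due to Harms, Kanzow, and Stein [13]; see [12] for its counterpart on generalized Nash equilibria. They consider
$$S(x)=\{y\mid s_i(x,y)\le0,\ i=1,\dots,m\}\tag{1}$$
with $C^1$ functions $s_i$ that are convex in $y$. For $x\in X$, let $\mathcal I$ and $I_0$ be the active index sets at $(x,y_\alpha(x))$ and at $(x,x)$, and put
$$a_i:=\nabla_xs_i(x,y_\alpha(x)),\quad b_i:=\nabla_ys_i(x,y_\alpha(x)),\quad c_i:=\nabla_xs_i(x,x)+\nabla_ys_i(x,x).$$
Let $D_1$ be the set of points where $S(x)$ has no Slater point, and $D_2$ the set where $y_\alpha(x)$ does not have exactly one KKT multiplier. Let $D_4$ consist of the points of $D_2$ that violate
$$\operatorname{span}\{a_i\mid i\in\mathcal I\}\cap\operatorname{span}\{c_i\mid i\in I_0\}=\{0\}.\tag{2}$$
Their main result [13, Theorem 5.11] assumes that, on $D_2\setminus(D_1\cup D_4)$, the $a_i$, $i\in\mathcal I$, are linearly independent and $X$ satisfies the Abadie constraint qualification (ACQ). It concludes that $g_\alpha$ is Gâteaux differentiable at every local minimizer outside $D_1\cup D_4$. They leave open what happens on $D_1$ and for quasi-convex constraints [13, Section 7].

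We improve this theorem in three ways.

- For sectionally regular $S$ (Definition 3.1), we replace $D_1\cup D_4$ by a single set $D_*$. We drop the ACQ and the linear independence assumption and obtain strict differentiability (Theorem 5.1). The resulting condition on $S$ is also necessary if the conclusion is to hold for all $F$ (Theorem 5.5).
- If $S$ is sectionally regular and semialgebraic, then after almost every translation of its values the condition involves only the point $(\bar x,\bar x)$ of the graph (Theorem 5.6). The excluded translations do not depend on $F$ or $\alpha$.
- For convex sets given by quasi-convex $C^1$ or arbitrary $C^{1,1}$ inequalities, we obtain Fréchet differentiability at local minimizers without a Slater point. This requires (2), a constraint qualification in $(x,y)$ jointly, and the Kuhn-Tucker constraint qualification for $X$ (Corollary 6.2). With the ACQ instead, the quasi-convex statement is false (Example 6.3).

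Other work deals with the nonsmoothness of QVI gap functions through a smooth dual function [11] or algorithmically [4]. Several of our tools are known. Derivative formulas for optimal value functions appear in [2, 3, 16], and Theorem 4.2 is a result of that type. The optimality condition in Theorem 5.1 is an upper subgradient condition in the sense of [15]; related conditions for degenerate lower level problems are in [19]. Our converse follows the idea of Gould and Tolle [9] of constructing an objective for a given point. Convex sets with nonconvex descriptions were studied, without parameters, by Lasserre [14]. Genericity arguments related to Theorem 5.6 can be found in [7, 10].

Section 2 collects general estimates, and Section 3 identifies classes of sectionally regular mappings. Section 4 describes the local behaviour of $g_\alpha$. Section 5 contains the main results, Section 6 goes beyond sectional regularity, and Section 7 closes with final remarks.

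We follow the notation of [18]. Thus $\hat N$ and $N$ are the regular and limiting normal cones, and $\hat\partial$, $\partial$, $\partial^\infty$ are the regular, limiting, and horizon subdifferentials. The transposed Jacobian of $G$ is $\nabla G$. A function $f$ is *strictly differentiable* at $\bar x$ if $f(x')-f(x)=\nabla f(\bar x)^T(x'-x)+o(\|x'-x\|)$ as $x,x'\to\bar x$. Local minimizers are always those of $g_\alpha$ on $X$.

## 2 Preliminaries on the Regularized Gap Function

It is convenient to work with $V:=-g_\alpha$. For $(x,y)\in\Gamma$ and $v\in\mathbb R^n$ define
$$\begin{aligned}
U(x,y,v)&:=\{u\mid (u,v)\in N_\Gamma(x,y)\},\qquad U^\infty(x,y):=U(x,y,0),\\
K(x,y,v)&:=\operatorname{span}\big((U(x,y,v)-U(x,y,v))\cup U^\infty(x,y)\big),\\
R(x,y)&:=\{r\mid u^Tr<0\ \ \forall u\in U^\infty(x,y)\setminus\{0\}\}.
\end{aligned}$$
We call $K$ the *kink space*. The set $R$ is an open cone, and it equals $\mathbb R^n$ if $U^\infty=\{0\}$. If $u^k\in U$ and $\|u^k\|\to\infty$, all cluster points of $u^k/\|u^k\|$ lie in $U^\infty$. Hence $U$ is compact if $U^\infty=\{0\}$, and for $r\in R$ the maximum of $u^Tr$ over $U$ is attained unless $U=\emptyset$.

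For a fixed point $\bar x\in M$ we put
$$\bar y:=y_\alpha(\bar x),\qquad \bar v:=-\nabla_y\varphi_\alpha(\bar x,\bar y),\qquad \xi:=\nabla_x\varphi_\alpha(\bar x,\bar y).$$
Omitted arguments of $U,U^\infty,K,R$ are $\bar x,\bar y,\bar v$. We also set
$$\sigma(d):=\sup_{u\in U}(\xi+u)^Td,\qquad \sup\emptyset:=-\infty .$$
Since $\nabla_x\varphi_\alpha$ is continuous, as $(h,e)\to0$ we have
$$\varphi_\alpha(\bar x+h,\bar y+e)=V(\bar x)+\xi^Th-\bar v^Te+\frac\alpha2\|e\|^2+o(\|h\|).\tag{3}$$
Every pair $y\in S(\bar x)$, $v\in N_{S(\bar x)}(y)$ occurs as $(\bar y,\bar v)$, namely for the constant operator
$$F\equiv\alpha(\bar x-y)-v.\tag{4}$$
Note that $(u,v)\in\hat N_\Gamma(\bar x,y)$ implies $v\in N_{S(\bar x)}(y)$.

A sequence $x^k\to\bar x$ is called *admissible* if $\limsup V(x^k)\le V(\bar x)$.

**Lemma 2.1** *Let $\bar x\in M$.*

*(a) Every admissible sequence satisfies $y_\alpha(x^k)\to\bar y$ and $V(x^k)\to V(\bar x)$.*

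*(b) We have $\partial V(\bar x)\subseteq\xi+U$ and $\partial^\infty V(\bar x)\subseteq U^\infty$.*

*(c) If $\{x^k\}$ is admissible, $t_k\searrow0$, and $r^k\to r\in R$, then*
$$\limsup_{k\to\infty}\frac{V(x^k+t_kr^k)-V(x^k)}{t_k}\le\sigma(r).$$

*(d) If $U^\infty=\{0\}$, then $U\neq\emptyset$ and $V$ is Lipschitz near $\bar x$. If $K=\{0\}$, then $V$ is strictly differentiable at $\bar x$.*

**Proof.** (a) The function $\varphi_\alpha$ is coercive in $y$, locally uniformly in $x$. Hence $\{y_\alpha(x^k)\}$ is bounded. Each cluster point lies in $S(\bar x)$ and has objective value at most $V(\bar x)$, so it equals $\bar y$. The same compactness argument shows that $V$ is lower semicontinuous on $\mathbb R^n$.

(b) Let $f$ be the sum of $\varphi_\alpha$ and the indicator function of $\Gamma$. By [18, Theorem 10.13], each $\zeta\in\partial V(\bar x)$ satisfies $(\zeta,0)\in\partial f(\bar x,\bar y)$, and the same holds for $\partial^\infty$. Here $\partial f(\bar x,\bar y)=(\xi,-\bar v)+N_\Gamma(\bar x,\bar y)$ and $\partial^\infty f(\bar x,\bar y)=N_\Gamma(\bar x,\bar y)$.

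(c) Let $E$ be the epigraph of $V$ and $\bar z:=(\bar x,V(\bar x))$. The cone $N_E(\bar z)$ consists of the vectors $(\zeta,0)$ with $\zeta\in\partial^\infty V(\bar x)$ and the positive multiples of $(\zeta,-1)$ with $\zeta\in\partial V(\bar x)$ [18, Theorem 8.9].

Take a real number $\gamma>\sigma(r)$. By (b), the vector $(r,\gamma)$ has a negative inner product with every nonzero element of $N_E(\bar z)$. It is therefore interior to the polar cone, which is Clarke's tangent cone. By [17] (also [18, Theorem 6.36]), this means that $z+tp\in E$ for all $z\in E$ near $\bar z$, all $p$ near $(r,\gamma)$, and all small $t>0$. With (a), we get $V(x^k+t_kr^k)\le V(x^k)+t_k\gamma$ for large $k$.

(d) Part (c) with $r^k=0$ gives $\sigma(0)\ge0$, so $U\ne\emptyset$. A lower semicontinuous function with $\partial^\infty V(\bar x)=\{0\}$ is Lipschitz near $\bar x$. It is strictly differentiable there if, in addition, it has at most one limiting subgradient [18, Theorems 9.13 and 9.18]. Now use (b). □

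We will also use the following preimage rule [18, Theorem 6.14]. Let $G$ be $C^1$, let $C$ be closed, and let $G(z)\in C$. If $\lambda=0$ is the only $\lambda\in N_C(G(z))$ with $\nabla G(z)\lambda=0$, then
$$N_{G^{-1}(C)}(z)\subseteq\nabla G(z)N_C(G(z)),\tag{5}$$
with equality if $C$ is convex.

For $S(x)=\{y\mid s(x,y)\in C\}$ with $s\in C^1$ and $C$ closed and convex, we call this hypothesis, for $G=s$ and $z=(\bar x,\bar y)$, the *joint constraint qualification* (JCQ). For (1), it is the Mangasarian-Fromovitz condition (MFCQ) in both variables. It holds if the $a_i$, $i\in\mathcal I$, are linearly independent. For constraints convex in $y$, it also follows from the Slater condition. Under the JCQ for (1),
$$U(\bar x,\bar y,v)=\Big\{\sum_{i\in\mathcal I}\lambda_ia_i\ \Big|\ \lambda\ge0,\ \sum_{i\in\mathcal I}\lambda_ib_i=v\Big\}.\tag{6}$$
For $v=\bar v$, the vectors $\lambda$ in (6) are the KKT multipliers.

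**Example 2.2** Let $n=1$, $\alpha=1$, $F(x)=2+\kappa x$, and $S(x)=\{y\mid |x|-1\le y\le2x\}$. Then $X=[0,\infty)$. At $\bar x=0$ we find $\bar y=\bar v=-1$, $\xi=-\kappa-1$, $U=[-1,1]$, and $K=\mathbb R$. Near zero,
$$g_1(x)=\tfrac32+(\kappa+1)x-|x|+O(x^2),$$
and $g_1(x)=\frac32+\kappa x$ for small $x\ge0$. For $\kappa\ge0$, the origin is thus a local minimizer and a kink. ◊

## 3 Special Classes of Constraint Mappings

In this section $(\bar x,\bar y)$ is an arbitrary point of $\Gamma$.

**Definition 3.1** *A vector $(u,v)$ is a* sectional normal *at $(\bar x,\bar y)$ if, for every $\varepsilon>0$,*
$$u^Th+v^Te\le\varepsilon\big(\|h\|+\|v\|\,\|e\|^2\big)\tag{7}$$
*holds for all sufficiently small $(h,e)$ with $(\bar x+h,\bar y+e)\in\Gamma$. The mapping $S$ is* sectionally regular *at $(\bar x,\bar y)$ if all elements of $N_\Gamma(\bar x,\bar y)$ are sectional normals.*

Sectional normals are regular normals. Hence sectional regularity implies that $N_\Gamma(\bar x,\bar y)=\hat N_\Gamma(\bar x,\bar y)$, so this cone is convex.

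### 3.1 Convex and Pseudoconvex Descriptions

**Proposition 3.2** *Each of the following conditions implies sectional regularity at $(\bar x,\bar y)$.*

*(a) $\Gamma$ is convex.*

*(b) $S(x)=\{y\mid s(x,y)\in C\}$ with $s\in C^1$ and $C$ closed and convex, the JCQ holds, and $\lambda^Ts(\bar x,\cdot)$ is convex for all $\lambda\in N_C(s(\bar x,\bar y))$.*

*(c) $S$ has the form (1) with $s_i\in C^1$, the JCQ holds, and the active functions $s_i(\bar x,\cdot)$ are pseudoconvex.*

**Proof.** In case (a), the left-hand side of (7) is nonpositive.

In case (b), formula (5) gives $(u,v)=\nabla s(\bar x,\bar y)\lambda$ with $\lambda\in N_C(s(\bar x,\bar y))$. For $(x,y)=(\bar x+h,\bar y+e)\in\Gamma$ tending to $(\bar x,\bar y)$,
$$0\ge\lambda^T\big(s(x,y)-s(\bar x,y)\big)+\lambda^T\big(s(\bar x,y)-s(\bar x,\bar y)\big)\ge u^Th+o(\|h\|)+v^Te .$$

In case (c), write $(a_i,b_i)=\nabla s_i(\bar x,\bar y)$. By (5), it suffices to show for each active $i$ and each $\varepsilon>0$ that
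$$a_i^Th+b_i^Te\le\varepsilon\|h\|\quad\text{for all small }(h,e)\text{ with }(x,y)=(\bar x+h,\bar y+e)\in\Gamma.\tag{8}$$
If $b_i=0$, pseudoconvexity gives $s_i(\bar x,y)\ge0$. Therefore $0\ge s_i(x,y)\ge a_i^Th+o(\|h\|)$.

If $b_i\ne0$, define $\tau$ by $\tau\|b_i\|^2=a_i^Th-\varepsilon\|h\|$. For small $(h,e)$,
$$s_i(\bar x,y+\tau b_i)=s_i(x,y)-a_i^Th+\tau\|b_i\|^2+o(\|h\|)\le0=s_i(\bar x,\bar y).$$
Since $s_i(\bar x,\cdot)$ is quasi-convex, we obtain $b_i^T(e+\tau b_i)\le0$, which is (8). □

For $b_i\ne0$, the proof of (8) used only quasi-convexity. We will need this in Section 6.

Case (a) covers linear and jointly convex constraints without any constraint qualification. Case (b) allows equations that are affine in $y$, as well as second-order cone and semidefinite constraints.

### 3.2 Convex Values with Nonconvex Descriptions

We say that $\Gamma$ is *proximal* at $(\bar x,\bar y)$ if, for each $(u,v)\in N_\Gamma(\bar x,\bar y)$, there is $c>0$ such that
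$$u^Th+v^Te\le c\big(\|h\|^2+\|e\|^2\big)\tag{9}$$
for all small $(h,e)$ with $(\bar x+h,\bar y+e)\in\Gamma$. Then $N_\Gamma(\bar x,\bar y)=\hat N_\Gamma(\bar x,\bar y)$. Prox-regular graphs are proximal. By (5) and Taylor's formula, so are the graphs described by $s(x,y)\in C$ when $C$ is closed and convex, $\nabla s$ is locally Lipschitz, and the JCQ holds.

The constant in (9) may be much larger than $\alpha$. The next lemma uses the convexity of the values to make the coefficient of $\|e\|^2$ arbitrarily small.

**Lemma 3.3** *Let $\Gamma$ be proximal at $(\bar x,\bar y)$, let $(u,v)\in N_\Gamma(\bar x,\bar y)$, and let $\varepsilon>0$. Suppose that $(\bar x+h^k,\bar y+e^k)\in\Gamma$, $t_k\searrow0$, $h^k/t_k\to r\in R(\bar x,\bar y)$, and $e^k\to0$. Then*
$$u^Th^k+v^Te^k\le\varepsilon\|e^k\|^2+o(t_k).$$

**Proof.** We may assume that $u$ maximizes $u^Tr$ over $U(\bar x,\bar y,v)$, because passing to a maximizer lowers $u^Th^k$ by at most $o(t_k)$. Choose $c$ as in (9) and write $\ell_k(e):=u^Th^k+v^Te$.

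Consider the auxiliary gap function with parameter $4c$ and the constant operator (4) belonging to $(\bar y,v)$. Apply Lemma 2.1(c) to it with $x^k=\bar x$, and then Lemma 2.1(a) and (3). This shows that its minimizers $\bar y+z^k\in S(\bar x+h^k)$ exist for large $k$ and satisfy
$$z^k\to0,\qquad -v^Tz^k+2c\|z^k\|^2\le u^Th^k+o(t_k).$$
Together with (9), this yields
$$2c\|z^k\|^2-o(t_k)\le\ell_k(z^k)\le c\|z^k\|^2+o(t_k).$$
Hence $\|z^k\|^2=o(t_k)$ and $\ell_k(z^k)=o(t_k)$.

Fix $\theta\in(0,1)$ with $2c\theta\le\varepsilon$. The point $\bar y+(1-\theta)z^k+\theta e^k$ belongs to the convex set $S(\bar x+h^k)$. By (9),
$$(1-\theta)\ell_k(z^k)+\theta\ell_k(e^k)\le c\|h^k\|^2+2c\|z^k\|^2+2c\theta^2\|e^k\|^2 .$$
Dividing by $\theta$ proves the assertion. □

**Proposition 3.4** *If $\Gamma$ is proximal at $(\bar x,\bar y)$ and $U^\infty(\bar x,\bar y)=\{0\}$, then $S$ is sectionally regular at $(\bar x,\bar y)$. In particular, this applies to convex sets described by arbitrary $C^{1,1}$ inequalities (1), provided the MFCQ holds at $\bar y\in S(\bar x)$.*

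**Proof.** Suppose that (7) fails for some normal $(u,v)$ and some $\varepsilon>0$ along a sequence $(h^k,e^k)\to0$. Then $v\ne0$, because otherwise $u=0$. Also $h^k\ne0$, because $v\in N_{S(\bar x)}(\bar y)$. Put $t_k:=\|h^k\|$ and pass to a subsequence on which $t_k$ decreases and $h^k/t_k$ converges. Since $R=\mathbb R^n$, Lemma 3.3 with $\varepsilon\|v\|$ in place of $\varepsilon$ gives a contradiction.

For the last statement, the MFCQ in $y$ implies the JCQ and, by (6), $U^\infty=\{0\}$. □

## 4 Continuity and Directional Differentiability Properties

We now return to $\bar y=y_\alpha(\bar x)$.

**Lemma 4.1** *Let $\bar x\in M$.*

*(a) If $(u,\bar v)$ is a sectional normal at $(\bar x,\bar y)$, then $\xi+u\in\hat\partial V(\bar x)$.*

*(b) If $(u,0)$ is a sectional normal at $(\bar x,\bar y)$ and $\{x^k\}$ is admissible, then $u^T(x^k-\bar x)\le o(\|x^k-\bar x\|)$.*

**Proof.** (a) Otherwise there are $\delta>0$ and $h^k\to0$ with
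$$V(\bar x+h^k)<V(\bar x)+(\xi+u)^Th^k-\delta\|h^k\|.$$
This sequence is admissible, so $e^k:=y_\alpha(\bar x+h^k)-\bar y\to0$. Choose $\varepsilon<\delta$ with $\varepsilon\|\bar v\|\le\alpha/2$. Then (3) and (7) give
$$V(\bar x+h^k)\ge V(\bar x)+(\xi+u)^Th^k-\varepsilon\|h^k\|+o(\|h^k\|),$$
a contradiction.

(b) By Lemma 2.1(a), inequality (7) applies to the points $(x^k,y_\alpha(x^k))$. □

**Theorem 4.2** *Let $\bar x\in M$, and let $S$ be sectionally regular at $(\bar x,\bar y)$.*

*(a) For $d\in R$, the Hadamard directional derivative of $g_\alpha$ at $\bar x$ exists and equals $-\sigma(d)$. It is $+\infty$ if $U=\emptyset$.*

*(b) If $u^Td>0$ for some $u\in U^\infty$, then $\limsup_{t\searrow0,\,d'\to d}g_\alpha(\bar x+td')<g_\alpha(\bar x)$.*

*(c) The function $g_\alpha$ is Gâteaux differentiable at $\bar x$ if and only if $K=\{0\}$. In this case it is strictly differentiable at $\bar x$.*

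**Proof.** (a) Lemma 2.1(c) with $x^k=\bar x$ bounds the difference quotients of $V$ from above, and Lemma 4.1(a) bounds them from below.

(b) Otherwise there is an admissible sequence $\bar x+t_kd^k$ with $t_k\searrow0$ and $d^k\to d$. Lemma 4.1(b) then gives $u^Td\le0$.

(c) Let $g_\alpha$ be Gâteaux differentiable at $\bar x$. Then (b) with $d=u$ shows $U^\infty=\{0\}$. By Lemma 4.1(a), every element of $\xi+U$ equals the Gâteaux gradient of $V$. Hence $K=\{0\}$. The converse is Lemma 2.1(d). □

Parts (a) and (b) cover all directions outside the boundary of the polar cone of $U^\infty$, and hence almost all directions. They apply at points of $D_1$ whenever the constraints are jointly convex, or are convex in $y$ and satisfy the JCQ.

The next lemma shows that the condition $U^\infty=\{0\}$, like the Slater condition, depends only on $\bar x$.

**Lemma 4.3** *Let $S$ be sectionally regular at $(\bar x,y)$ for all $y\in S(\bar x)$. Then $U^\infty(\bar x,y)=\{0\}$ holds for all $y\in S(\bar x)$ or for none.*

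**Proof.** Let $Y:=\{y\in S(\bar x)\mid U^\infty(\bar x,y)\ne\{0\}\}$. This set is closed, since $N_\Gamma$ has a closed graph.

Let $y\in Y$ and $0\ne u\in U^\infty(\bar x,y)$. By (7), there is an open ball $B$ around $y$ with $S(\bar x+tu)\cap B=\emptyset$ for all small $t>0$. Suppose some $y'\in S(\bar x)\cap B$ did not belong to $Y$. By Mordukhovich's criterion [18, Theorem 9.40], $S$ would have the Aubin property at $(\bar x,y')$. Then $\operatorname{dist}(y',S(\bar x+tu))\to0$, which is impossible.

Thus $Y$ is open and closed in the connected set $S(\bar x)$. □

## 5 Differentiability Properties at Local Minimizers

### 5.1 The Exact Degenerate Set

For $x\in X$ let $L(x):=\operatorname{span}\hat N_X(x)$. Our degenerate set is
$$D_*:=\big\{x\in X\ \big|\ \{0\}\ne K\big(x,y_\alpha(x),-\nabla_y\varphi_\alpha(x,y_\alpha(x))\big)\subseteq L(x)\big\}.$$
Membership in $D_*$ requires the whole kink space to lie in $L(x)$. A nontrivial intersection is not enough.

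**Theorem 5.1** *Let $\bar x$ be a local minimizer, and let $S$ be sectionally regular at $(\bar x,\bar y)$. Then*
$$\xi+U\subseteq\hat N_X(\bar x)\qquad\text{and}\qquad U^\infty\subseteq\hat N_X(\bar x).\tag{10}$$
*If $\bar x\notin D_*$, then $g_\alpha$ is strictly differentiable at $\bar x$. If $\bar x\in D_*$, it is not Gâteaux differentiable at $\bar x$.*

**Proof.** We have $V(x)\le V(\bar x)$ for all $x\in X$ near $\bar x$. Hence $\hat\partial V(\bar x)\subseteq\hat N_X(\bar x)$, and every sequence in $X$ converging to $\bar x$ is admissible. The two parts of Lemma 4.1 now give (10).

It follows that $K\subseteq L(\bar x)$. Therefore $\bar x\notin D_*$ is equivalent to $K=\{0\}$, and Theorem 4.2(c) applies. □

**Corollary 5.2** *Let $S$ be given by (1) with $C^1$ functions that are pseudoconvex in $y$. Let $\bar x$ be a local minimizer at which the JCQ, the ACQ, and (2) hold. Then $g_\alpha$ is strictly differentiable at $\bar x$.*

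**Proof.** Proposition 3.2(c) gives sectional regularity. By (6), $K\subseteq\operatorname{span}\{a_i\mid i\in\mathcal I\}$. By the ACQ and Farkas' lemma, $L(\bar x)=\operatorname{span}\{c_i\mid i\in I_0\}$. Thus (2) excludes $\bar x\in D_*$. □

In the setting of [13], a point outside $D_1$ satisfies the JCQ and $U^\infty=\{0\}$. If it also lies outside $D_2$, then $K=\{0\}$ by (6). If it lies in $D_2\setminus D_4$, Corollary 5.2 applies. We therefore recover the differentiability assertion of [13, Theorem 5.11] in strict form and without its linear independence assumption.

**Example 5.3** Some regularity of $S$ is indispensable in Theorem 5.1. Let $n=2$, $F\equiv(1,0)^T$, and $S(x)=\{y\mid (y_1-x_1)^2\le x_2^2\}$. The constraint is polynomial and convex in $y$. We have $X=\mathbb R^2$, so $D_*=\emptyset$. But $g_\alpha(x)=|x_2|-\frac\alpha2x_2^2$ for $|x_2|\le1/\alpha$, so the origin is a nondifferentiable local minimizer. ◊

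We turn to the converse. The set $D_*$ depends on $F$ only through its values. The next result shows that, where $U^\infty=\{0\}$, no smaller set of this kind can serve.

**Proposition 5.4** *Let $\bar x\in X$, and suppose that $U^\infty=\{0\}$ and $K\subseteq L(\bar x)$. Then there is a $C^1$ operator $\tilde F$ with $\tilde F(\bar x)=F(\bar x)$ whose gap function $\tilde g_\alpha$ has a local minimum on $X$ at $\bar x$.*

**Proof.** If $\bar y=\bar x$, then $g_\alpha(\bar x)=0$ and $\tilde F=F$ works. So let $\bar y\ne\bar x$.

The set $U$ is nonempty and compact. Fix $u_0\in U$. Then $U-u_0\subseteq L(\bar x)$. Hence a sufficiently large multiple $p$ of a relative interior point of the convex cone $\hat N_X(\bar x)$ satisfies
$$p+U-u_0\subseteq\hat N_X(\bar x).$$
With $q:=\xi+u_0-p$, we get $\sigma(d)\le q^Td$ for all tangent vectors $d$ to $X$ at $\bar x$. Write $h=x-\bar x$. Lemma 2.1(c) and compactness of the unit sphere yield
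$$g_\alpha(x)+q^Th\ge g_\alpha(\bar x)-o(\|h\|)\qquad\text{as }x\to\bar x\text{ in }X.$$

Put $z:=(\bar x-\bar y)/\|\bar x-\bar y\|^2$ and $\gamma(x):=z^T(x-y_\alpha(x))$. By Lemma 2.1(a) and (d), $\gamma(x)\to1$ as $x\to\bar x$. So there is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and
$$g_\alpha(x)+\gamma(x)q^Th\ge g_\alpha(\bar x)-\omega(\|h\|)\|h\|\qquad\text{for }x\in X\text{ near }\bar x.$$
The function $\rho(t):=\int_0^{2t}\omega(\tau)\,d\tau$ is $C^1$ and satisfies $\rho'(0)=0$ and $\rho(t)\ge t\omega(t)$. Therefore
$$\tilde F(x):=F(x)+\big(q^Th+2\rho(\|h\|)\big)z$$
is $C^1$, and $\tilde F(\bar x)=F(\bar x)$.

Use $y_\alpha(x)$ as a feasible point in the definition of $\tilde g_\alpha(x)$. For $x\in X$ near $\bar x$ we have $\gamma(x)\ge\frac12$, and hence
$$\tilde g_\alpha(x)\ge g_\alpha(x)+\gamma(x)\big(q^Th+2\rho(\|h\|)\big)\ge g_\alpha(\bar x)=\tilde g_\alpha(\bar x).\qquad\square$$

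This leads to the weakest condition on the constraints under which local minimality implies differentiability.

**Theorem 5.5** *Let $\alpha>0$ and $\bar x\in X$, and let $S$ be sectionally regular at $(\bar x,y)$ for all $y\in S(\bar x)$. The following statements are equivalent.*

*(a) For every $C^1$ operator $F$ for which $\bar x$ is a local minimizer, $g_\alpha$ is strictly differentiable at $\bar x$.*

*(b) Statement (a) holds with Gâteaux differentiability in place of strict differentiability.*

*(c) There are no $y\in S(\bar x)$ and $v\in N_{S(\bar x)}(y)$ with $\{0\}\ne K(\bar x,y,v)\subseteq L(\bar x)$.*

**Proof.** Theorem 5.1 shows that (c) implies (a), and (a) clearly implies (b). Suppose that (c) fails for a pair $(y,v)$.

If $U^\infty(\bar x,y)=\{0\}$, take $F$ from (4) and modify it by Proposition 5.4. This does not change $\bar y$, $\bar v$, or $K$. Then $\bar x$ is a local minimizer, and Theorem 4.2(c) shows that (b) fails.

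If $U^\infty(\bar x,y)\ne\{0\}$, then $U^\infty(\bar x,\bar x)\ne\{0\}$ by Lemma 4.3. For $F\equiv0$, the point $\bar x$ solves the QVI, $\bar y=\bar x$, and $K\ne\{0\}$. Again (b) fails. □

### 5.2 Translated Constraints

Condition (c) of Theorem 5.5 involves every $y\in S(\bar x)$. We now show that, generically, only $y=\bar x$ matters.

For $w\in\mathbb R^n$, let $S_w(x):=S(x)+w$, with feasible set $X_w$. This perturbation preserves linear, conic, and product structure. Define
$$H(x,y):=\operatorname{span}N_\Gamma(x,y),\qquad W(x,y):=\{u\mid (u,0)\in H(x,y)\}.$$
Clearly $K(x,y,v)\subseteq W(x,y)$ for all $v$.

**Theorem 5.6** *Let $\Gamma$ be semialgebraic, and let $S$ be sectionally regular at all points of $\Gamma$. There is a semialgebraic set $Z\subseteq\mathbb R^n$ of dimension less than $n$, depending only on $S$, such that for all $w\notin Z$, $\bar x\in X_w$, and $\alpha>0$ the following statements about the QVI with constraint mapping $S_w$ are equivalent.*

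*(a) For every $C^1$ operator $F$ for which $\bar x$ is a local minimizer, $g_\alpha$ is strictly differentiable at $\bar x$.*

*(b) For every constant operator $F$ for which $\bar x$ is a solution, $g_\alpha$ is Gâteaux differentiable at $\bar x$.*

*(c) $W(\bar x,\bar x-w)=\{0\}$.*

**Proof.** Let $Z$ be the set of all $w$ for which there are $x,y,u,u',v'$ with $(x,y)\in\Gamma$, $(x,x-w)\in\Gamma$, and
$$(u,0)\in H(x,y),\qquad (u',v')\in H(x,x-w),\qquad u=u'+v',\qquad v'\ne0.\tag{11}$$
By the Tarski-Seidenberg theorem, $Z$ is semialgebraic.

Suppose that $Z$ has dimension $n$. Semialgebraic relations admit semialgebraic selections, and these are $C^1$ off a set of lower dimension [6, Chapters 6 and 7]. Hence $x,y,u,u',v'$ can be chosen as $C^1$ functions of $w$ on a nonempty open set. The maps $w\mapsto(x(w),y(w))$ and $w\mapsto(x(w),x(w)-w)$ take values in $\Gamma$. All normals to $\Gamma$ are regular, so they are orthogonal to the ranges of the derivatives of these maps. With $J:=\nabla x(w)$, this gives
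$$Ju=0,\qquad Ju'+(J-I)v'=0.$$
Consequently $v'=J(u'+v')=Ju=0$, contradicting (11). Thus $\dim Z<n$.

Now let $w\notin Z$ and $\bar x\in X_w$, and put $z:=\bar x-w$. Taking $y=z$ and $u=0$ in (11) shows that $(u',v')\in N_\Gamma(\bar x,z)$ and $u'+v'=0$ force $u'=v'=0$. So (5) applies to $X_w=\{x\mid (x,x-w)\in\Gamma\}$ and gives
$$\operatorname{span}\hat N_{X_w}(\bar x)\subseteq\{u'+v'\mid (u',v')\in H(\bar x,z)\}.$$

Assume (c). Each kink space of $S_w$ at $\bar x$ lies in $W(\bar x,y)$ for some $y\in S(\bar x)$. Suppose it is also contained in $\operatorname{span}\hat N_{X_w}(\bar x)$. Then each of its elements can be written as $u=u'+v'$ with $(u',v')\in H(\bar x,z)$. Since $w\notin Z$, we have $v'=0$, and so $u\in W(\bar x,z)=\{0\}$. Theorem 5.5 now yields (a).

Solutions are minimizers, so (a) implies (b).

Finally, assume (b). Take $(u_0,v)$ in the relative interior of the convex cone $N_\Gamma(\bar x,z)$. For $u\in W(\bar x,z)$ and small $\varepsilon>0$, the vector $(u_0+\varepsilon u,v)$ is still normal. Hence $W(\bar x,z)\subseteq K(\bar x,z,v)$. For $F\equiv-v$, the point $\bar x$ is a solution with kink space $K(\bar x,z,v)$. Theorem 4.2(c) gives (c). □

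**Remark 5.7** For a description (1) whose active gradients in $(x,y)$ are linearly independent, condition (c) is the linear independence constraint qualification at $\bar x\in S_w(\bar x)$. It can be checked without computing $y_\alpha(\bar x)$.

The set $Z$ cannot be omitted. In Example 2.2 we have $W(0,0)=\{0\}$, although (a) fails for $w=0$ and $\bar x=0$.

Condition (c) cannot be omitted either. For $S(x)=[|x_2|,\infty)\times\mathbb R$, it fails at $(w_1,0)\in X_w$ for every $w$. ◊

## 6 Quasi-Convex and Nonconvex Descriptions

An active quasi-convex constraint with $b_i=0$, such as $x_1+y_1^3\le0$ at the origin, can destroy sectional regularity. Proposition 3.4 also excludes the case $U^\infty\ne\{0\}$. In these situations we use local minimality in a different way.

A direction $d$ is *derivable* at $\bar x\in X$ if there are points $x(t)\in X$ with $x(t)=\bar x+td+o(t)$ as $t\searrow0$.

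**Theorem 6.1** *Let $\bar x$ be a local minimizer, and assume one of the following conditions.*

*(P) $\Gamma$ is proximal at $(\bar x,\bar y)$, and $U^\infty$ contains no line.*

*(Q) $S$ has the form (1) with $s_i\in C^1$, the JCQ holds, and $s_i(\bar x,\cdot)$ is quasi-convex for $i\in\mathcal I$.*

*If there is a linear subspace $T$ of derivable directions with $K\cap T^\perp=\{0\}$, then $g_\alpha$ is Fréchet differentiable at $\bar x$.*

**Proof.** In both cases $U^\infty$ is a closed convex cone that contains no line; under (Q) this follows from (6) and the JCQ. Hence $R\ne\emptyset$.

Let $V^-(d)$ and $V^+(d)$ be the lower and upper limits of $(V(\bar x+td')-V(\bar x))/t$ as $t\searrow0$ and $d'\to d$.

*Step 1: $V^-(r)\ge\sigma(r)$ for all $r\in R$.* Let $u\in U$.

Under (P), take a sequence that realizes $V^-(r)$. It is admissible by Lemma 2.1(c). Lemma 2.1(a), formula (3), and Lemma 3.3 with $\varepsilon=\alpha/2$ then give $V^-(r)\ge(\xi+u)^Tr$.

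Under (Q), write $u=\sum\lambda_ia_i$ as in (6), and let $u'$ be the part of this sum over the indices with $b_i\ne0$. By (8), $(u',\bar v)$ is a sectional normal. Moreover $u-u'\in U^\infty$, so $(u-u')^Tr\le0$. Lemma 4.1(a) gives
$$V^-(r)\ge(\xi+u')^Tr\ge(\xi+u)^Tr .$$

*Step 2: There is a vector $\zeta$ with $V^+(d)\le\zeta^Td$ for all $d$.* Let $d_0\in T$ and $r\in R$, and let $x(t)\in X$ be an arc for $d_0$. By local minimality, $V(x(t))\le V(\bar x)$ for small $t$. If $t_k\searrow0$ and $d^k\to d_0+r$, then $\bar x+t_kd^k=x(t_k)+t_kr^k$ with $r^k\to r$. Lemma 2.1(c) therefore yields
$$V^+(d_0+r)\le\sigma(r).\tag{12}$$

Since $T+K^\perp=\mathbb R^n$, there is a linear map $P:\mathbb R^n\to K^\perp$ with $d-Pd\in T$ for all $d$. Since $U^\infty\subseteq K$, we have $R+K^\perp=R$. In particular, there is $r_1\in R\cap T$. Apply (12) to the decomposition
$$d=(d-Pd-\varepsilon r_1)+(Pd+\varepsilon r_1),\qquad\varepsilon>0.$$
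This gives $V^+(d)\le\sigma(Pd+\varepsilon r_1)$. For $d=0$ we obtain $\sigma(r_1)\ge0$. Hence $U\ne\emptyset$, and $\sigma$ is finite on $R$.

Fix $u_0\in U$ and put $\zeta:=P^T(\xi+u_0)$. Because $U-U\subseteq K$, we have
$$\sigma(Pd+\varepsilon r_1)=\zeta^Td+\varepsilon\sigma(r_1).$$
Now let $\varepsilon\searrow0$.

*Step 3: $V^-(r)=\sigma(r)=\zeta^Tr$ for all $r\in R$.* By Step 2, the points $x^k:=\bar x-t_kr$ with $t_k\searrow0$ form an admissible sequence. Lemma 2.1(c) and Step 2 give
$$V(\bar x)\le V(x^k)+t_k\sigma(r)+o(t_k)\le V(\bar x)+t_k\big(\sigma(r)-\zeta^Tr\big)+o(t_k).$$
Together with Steps 1 and 2, this shows
$$\zeta^Tr\le\sigma(r)\le V^-(r)\le V^+(r)\le\zeta^Tr .$$

*Step 4: $V^-(d)\ge\zeta^Td$ for all $d$.* Since $R$ is a nonempty open cone, there is $r\in R$ with $d+r\in R$. A sequence that realizes $V^-(d)$ is admissible by Step 2. Lemma 2.1(c) and Step 3 yield
$$\zeta^T(d+r)=V^-(d+r)\le V^-(d)+\sigma(r)=V^-(d)+\zeta^Tr .$$

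Thus $V^-(d)=V^+(d)=\zeta^Td$ for all $d$. In finite dimensions, this is Fréchet differentiability. □

We use the Kuhn-Tucker constraint qualification (KTCQ) in the following form: every $d$ with $c_i^Td\le0$ for all $i\in I_0$ is derivable. It holds, for example, if the constraints of $X$ are affine or satisfy the MFCQ.

**Corollary 6.2** *Let the convex sets $S(x)$ be given by (1). Assume that all $s_i$ are $C^1$ and quasi-convex in $y$, or that all $s_i$ are $C^{1,1}$. Then $g_\alpha$ is Fréchet differentiable at every local minimizer at which the JCQ, the KTCQ, and (2) hold.*

**Proof.** In the first case (Q) holds. In the second case $\Gamma$ is proximal, and the JCQ prevents $U^\infty$ from containing a line, so (P) holds. Take $T:=\{d\mid c_i^Td=0\ \forall i\in I_0\}$. By (6) and (2), $K\cap T^\perp=\{0\}$. □

The final example shows that the theorem of [13] does not carry over literally to quasi-convex constraints.

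**Example 6.3** Let $\eta:\mathbb R\to\mathbb R$ be an odd, increasing $C^1$ bijection such that, for small $\delta>0$,
$$\eta(\delta)=\delta^{\,2+\frac12\sin\vartheta},\qquad\vartheta:=\log\log(1/\delta).$$
Such a function exists because
$$\eta'(\delta)=\frac{\eta(\delta)}{\delta}\Big(2+\tfrac12\sin\vartheta+\tfrac12\cos\vartheta\Big)$$
is positive and tends to zero. There are sequences $t_k,t_k'\searrow0$ with $\eta^{-1}(t_k)=t_k^{2/3}$ and $\eta^{-1}(t'_k)=(t'_k)^{2/5}$.

Let $\rho\ge0$ be a smooth function whose zero set is $E:=\{0\}\cup\{\pm t_k\mid k\in\mathbb N\}$. For $n=2$ and $\alpha=1$, define
$$s_1(x,y):=x_1-\eta(1-y_1),\qquad s_2(x,y):=y_2-x_2+\rho(x_1).$$
Let $F$ be a $C^1$ operator that near the origin is given by
$$F(x)=\Big(x_1-1,\ \sqrt{2-(x_1-1)^2+2|x_1|^{5/4}}\Big)^T.$$
Both constraints are quasi-convex in $y$, and $X$ coincides with $E\times\mathbb R$ near $\bar x=0$.

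The set $S(0)$ has a Slater point. We have $\bar y=(1,-1)^T$, $\mathcal I=\{1\}$, $a_1=(1,0)^T$, $I_0=\{2\}$, and $c_2=0$. The tangent cone to $X$ at the origin is $\mathbb R^2$. Hence the linear independence assumption of [13], the ACQ, and (2) all hold at $\bar x$.

Near the origin,
$$g_1(x)=\tfrac12\|F(x)\|^2-\tfrac12\operatorname{dist}^2\big(x-F(x),S(x)\big)=1+|x_1|^{5/4}-\tfrac12\max\{0,\eta^{-1}(x_1)\}^2 .$$
Since $t_k^{4/3}\le t_k^{5/4}$ for large $k$, the origin is a local minimizer on $X$. However,
$$\frac{g_1(t'_k,0)-g_1(0)}{t_k'}=(t'_k)^{1/4}-\tfrac12(t'_k)^{-1/5}\to-\infty .$$
So $g_1$ is not Gâteaux differentiable at $\bar x$. ◊

## 7 Final Remarks

For sectionally regular constraint mappings, Theorem 5.5 decides exactly when local minimality forces the regularized gap function to be differentiable. Theorem 5.6 makes this criterion explicit for almost all translations of semialgebraic mappings in that class.

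The two questions raised in [13] receive the following answers. For constraints that are convex in $y$, points without a Slater point are covered by Theorems 4.2 and 5.1 if the graph is convex or the JCQ holds. Example 5.3 shows that some such hypothesis is needed. For quasi-convex constraints, differentiability at local minimizers persists under the JCQ, the KTCQ, and (2), and it can fail if the KTCQ is weakened to the ACQ.

Our conclusions concern the minimizer itself and do not assert differentiability on a neighborhood. Outside the sectionally regular class we have proved only a sufficient condition, and an exact criterion there remains open.

## References

[1] G. Auchmuty: *Variational principles for variational inequalities.* Numerical Functional Analysis and Optimization 10, 1989, pp. 863–874.

[2] K. Bai and J.J. Ye: *Directional derivative of the value function for parametric set-constrained optimization problems.* arXiv:2311.03604, 2023.

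[3] J.F. Bonnans and A. Shapiro: *Perturbation Analysis of Optimization Problems.* Springer, New York, 2000.

[4] Z. Dardour, R. El Idrissi, E.M. Kalmoun, and L. Lafhim: *A trust-region algorithm for bilevel optimization problems constrained by quasi-variational inequalities.* arXiv:2612.09266, 2026.

[5] H. Dietrich: *Optimal control problems for certain quasivariational inequalities.* Optimization 49, 2001, pp. 67–93.

[6] L. van den Dries: *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge, 1998.

[7] D. Drusvyatskiy, A.D. Ioffe, and A.S. Lewis: *Generic minimizing behavior in semialgebraic optimization.* SIAM Journal on Optimization 26, 2016, pp. 513–534.

[8] M. Fukushima: *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems.* Mathematical Programming 53, 1992, pp. 99–110.

[9] F.J. Gould and J.W. Tolle: *A necessary and sufficient qualification for constrained optimization.* SIAM Journal on Applied Mathematics 20, 1971, pp. 164–172.

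[10] H. Günzel, H.Th. Jongen, and O. Stein: *Generalized semi-infinite programming: on generic local minimizers.* Journal of Global Optimization 42, 2008, pp. 413–421.

[11] N. Harms, T. Hoheisel, and C. Kanzow: *On a smooth dual gap function for a class of quasi-variational inequalities.* Journal of Optimization Theory and Applications 163, 2014, pp. 413–438.

[12] N. Harms, C. Kanzow, and O. Stein: *On differentiability properties of player convex generalized Nash equilibrium problems.* Optimization, DOI:10.1080/02331934.2012.752822.

[13] N. Harms, C. Kanzow, and O. Stein: *Smoothness properties of a regularized gap function for quasi-variational inequalities.* Preprint 313, Institute of Mathematics, University of Würzburg, March 2013.

[14] J.B. Lasserre: *On representations of the feasible set in convex optimization.* Optimization Letters 4, 2010, pp. 1–5.

[15] B.S. Mordukhovich: *Necessary conditions in nonsmooth minimization via lower and upper subgradients.* Set-Valued Analysis 12, 2004, pp. 163–193.

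[16] B.S. Mordukhovich, N.M. Nam, and N.D. Yen: *Subgradients of marginal functions in parametric mathematical programming.* Mathematical Programming 116, 2009, pp. 369–396.

[17] R.T. Rockafellar: *Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$.* Nonlinear Analysis 3, 1979, pp. 145–154.

[18] R.T. Rockafellar and R.J.-B. Wets: *Variational Analysis.* Springer, Berlin, 1998.

[19] O. Stein: *First-order optimality conditions for degenerate index sets in generalized semi-infinite optimization.* Mathematics of Operations Research 26, 2001, pp. 565–582.

[20] K. Taji: *On gap functions for quasi-variational inequalities.* Abstract and Applied Analysis, 2008, Article ID 531361.
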